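# Natural Extensions with Few Credal Nodes: Constant-Size Programs and the Removal Lemma

Claude

*Autonomous unpublished manuscript*

## Abstract

*The natural extension of a Quasi-Bayesian (credal) network is described by a linear program with exponentially many unknowns. Cozman showed that the program shrinks when the credal sets lie at the top of the graph. This paper allows k credal nodes anywhere in an arbitrary graph. Under irrelevance of nondescendants, for fixed k and a fixed finite stock of finitely generated local credal sets, upper expectations are approximated to any fixed additive error by a sampled linear program whose size does not depend on the network. With m samples the error is $O(m^{-1/2})$ if, among any three credal nodes, two are joined by a directed path. For every other ancestral order of the credal nodes, the error can be as large as $\exp(-O(\sqrt{\log m}))$. The convergence proof uses hypergraph removal, and convergence in turn implies Szemerédi's theorem. For symmetric independence with positive lower probabilities, an exact program is obtained whose size depends only on the credal nodes and their tables.*

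## 1 INTRODUCTION

A *Quasi-Bayesian network*, now usually called a credal network, attaches convex sets of distributions to the nodes of a directed acyclic graph. Cozman [7] defined its *natural extension* through Walley's concept of irrelevance [20], and reduced inference to a linear fractional program with one unknown per joint configuration. His Theorem 2 eliminates the nodes that are neither imprecise nor ancestors of imprecise nodes, which helps when the credal sets are near the top of the graph. He left two algorithmic problems: to control the size of these programs, and to handle symmetric independence.

Later work produced polynomial algorithms for trees [10], decompositions for particular graphs and queries [8], multilinear programs for independence [9], and hardness results for polytrees [17]. None of this covers a basic situation in robustness analysis, namely a large Bayesian network in which a few tables are in doubt. The difficulty is that a credal node may react to all its nondescendants. A single interval-valued node at the end of a chain of $n$ binary variables can produce a natural extension of dimension $2^n$.

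This paper removes the restriction on the position of the credal sets. Fix the number of credal nodes and a finite stock of finitely generated local credal sets, and let the rest of the network be arbitrary.

1. Under irrelevance, a linear program of constant size, built from a constant number of simulations, approximates any upper expectation to a fixed additive error. The same holds for posteriors when the lower probability of the evidence is bounded away from zero (Theorem 1 and Corollary 1).
2. A distribution that obeys the constraints at the credal nodes, and nearly obeys the others, is close to the natural extension, uniformly in the size of the network (Theorem 2).
3. Both results have square-root rates when no three credal nodes are pairwise incomparable in the ancestral order. For any other order no power rate holds, even for binary credal nodes (Theorem 3). The obstruction is the removal lemma of extremal combinatorics (Theorem 4).
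4. Under symmetric independence and positive lower probabilities there is an exact program. Its size is constant if the tables of the credal nodes have bounded size (Theorem 5).

## 2 BACKGROUND MATERIAL

### 2.1 NATURAL EXTENSIONS

Each node $v\in V$ carries a variable $X_v$ with finitely many values. Its parents are $\mathrm{pa}(v)$. Its nondescendants $\mathrm{nd}(v)$ include the parents and exclude $v$. A set of nodes is *ancestral* if it contains the parents of its members, and $\mathrm{an}(S)$ is the smallest ancestral set containing $S$. A set subscript on a distribution denotes a marginal, and $\|\cdot\|$ is the $\ell_1$ norm.

A local credal set $K_v(x_{\mathrm{pa}(v)})$ is specified separately for each parent configuration. When nondescendants are irrelevant to each variable given its parents, the natural extension $M$ consists of the joint distributions $p$ such that

$$p(X_v=\cdot\,,\,x_{\mathrm{nd}(v)})\in\operatorname{cone}K_v(x_{\mathrm{pa}(v)})\qquad\text{for all }v\text{ and }x_{\mathrm{nd}(v)}.\tag{1}$$

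These are the constraints of [7, Section 5.4]. They remain valid when some probabilities are zero [8]. Upper expectations are $\overline E[f]=\max_{p\in M}E_p[f]$, and lower bounds are obtained by changing signs.

### 2.2 SAMPLING AND APPROXIMATE CONSTRAINTS

Replacing an optimization problem by a sampled one is an established idea, and the upward bias of sampled maxima is well known [16]. Sample sizes independent of the state space are known for sequential decisions [14], which correspond here to totally ordered credal nodes. They are also known for dense constraint satisfaction and for the classical value of games with independent questions [1, 2].

Unordered credal nodes lead to equality constraints of the kind called *no-signalling* in the theory of games with several players. Holenstein [13] showed that, for two players, an approximate solution is close to an exact one. For more players, Buhrman, Fehr and Schaffner [6] obtained a bound that depends on the number of questions. Lancien and Winter [15] avoided this dependence by relaxing the equalities to inequalities. Lemma 3 below keeps the equalities and, for independent questions, has no such dependence.

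Hoffman's bound [12] is used for systems of constant size. It states that for every matrix $A$ there is a constant $C$ such that, whenever $Ay\le b$ is solvable, every $y$ is within $C\|(Ay-b)_+\|$ of a solution.

### 2.3 THE REMOVAL LEMMA

The following is a form of a theorem of Austin and Tao [4].

**Lemma 1** *Fix a finite set $T$, subsets $T_1,\dots,T_l$ of $T$, a finite set of colors, and a collection of allowed $l$-tuples of colors. For every $\epsilon>0$ there is $\beta>0$ with the following property. Let $\Omega=\prod_{t\in T}\Omega_t$ be a product of finite probability spaces, and let $g_j$ be a coloring of $\Omega$ that depends only on the coordinates in $T_j$. Suppose $g=(g_1,\dots,g_l)$ is allowed with probability at least $1-\beta$. Then there are colorings $g'_j$, again depending only on the coordinates in $T_j$, such that $g'$ is allowed everywhere and $\Pr(g'\ne g)\le\epsilon$. (Derivation in Appendix A.1.)*

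## 3 NETWORKS WITH FEW CREDAL NODES

**Definition 1** *A stock $\mathcal K$ is a finite collection of finitely generated credal sets. A $(k,\mathcal K)$-network has a set $I$ of at most $k$ credal nodes, whose local credal sets all belong to $\mathcal K$. Every other node $v$ is precise, with a single conditional distribution $q_v$.*

The graph and the precise nodes are unrestricted. To avoid trivial cases, both kinds of node are assumed present. The letter $d$ bounds the number of values of a credal variable, and $C$ denotes positive constants that depend only on $k$ and $\mathcal K$. For a set of nodes $B$, put $Q_B=\prod_{v\in B\setminus I}q_v$.

Write $i\preceq j$ if $i=j$ or $i$ is an ancestor of $j$. This is the *ancestral order* on $I$. Its *width* is the largest number of pairwise incomparable nodes. A *down-set* is a subset $S\subseteq I$ that contains the predecessors of its members, and $\max S$ is its set of maximal elements.

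**Seeds** Give each precise node $v$ an independent *seed*. This is a random function from parent configurations to values of $X_v$, whose value at $x_{\mathrm{pa}(v)}$ has distribution $q_v(\cdot|x_{\mathrm{pa}(v)})$. One uniform random number suffices to generate it. Seeds of probability zero are discarded. The seeds $\omega$ and a configuration $a$ of the credal variables determine a full configuration $x(\omega,a)$, by one pass through the graph.

The *type* of a precise node is its set of credal descendants. Let $T$ be the set of types that occur, so that $|T|\le2^k$. Group the seeds into independent *blocks* $\omega_t$, one per type. For a down-set $S$, let $\omega_S$ consist of the blocks whose type meets $S$. These are exactly the seeds of the precise nodes in $\mathrm{an}(S)$.

**Tables** A *table* $\kappa$ assigns a set $\kappa_i(b)\in\mathcal K$ to each credal node $i$ and each configuration $b$ of its strict predecessors in $I$. There are finitely many tables. Seeds determine a table $\kappa(\omega)$, with entries $K_i(x_{\mathrm{pa}(i)}(\omega,a))$. Its restriction $\kappa_S(\omega)$ to a down-set $S$ depends only on $\omega_S$.

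Let $P_S(\kappa)$ be the polytope of distributions $y$ of $a_S$ such that

$$y_R(\cdot\,,b)\in\operatorname{cone}\kappa_i(b)\tag{2}$$

for every down-set $R\subseteq S$, every $i\in\max R$ and every configuration $b$ of $R\setminus i$. This polytope depends only on $\kappa_S$. Write $P(\kappa)=P_I(\kappa)$.

**Definition 2** *A kernel is a map $\omega\mapsto r(\cdot|\omega)\in P(\kappa(\omega))$. It is a policy if, for every down-set $S$, the marginal $r_S(\cdot|\omega)$ depends only on $\omega_S$.*

**Lemma 2** *The natural extension is the set of distributions of $x(\omega,a)$ obtained by drawing the seeds $\omega$ and then drawing $a$ from a policy. (Proof in Appendix A.2.)*

## 4 IRRELEVANCE CONSTRAINTS

### 4.1 THE SAMPLED PROGRAM

Draw $m$ independent copies $\omega_t^1,\dots,\omega_t^m$ of each block. Every point $j$ of the grid $\{1,\dots,m\}^T$ selects seeds $\omega^j=(\omega_t^{j_t})_{t\in T}$. Define

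$$\Lambda_m(f)=\max_r\ m^{-|T|}\sum_j\sum_a r(a|j)\,f(x(\omega^j,a)),\tag{3}$$

where $r$ ranges over the policies on the grid. That is, $r(\cdot|j)\in P(\kappa(\omega^j))$, and $r_S(\cdot|j)$ depends only on the indices $j_t$ with $t\cap S\ne\emptyset$.

Expression (3) is a linear program with at most $d^km^{2^k}$ unknowns. It is built with one pass through the network per unknown. Below, $\mathbb E$ denotes expectation over seeds or their samples.

**Theorem 1** *For every $k$ and $\mathcal K$ there is a sequence $e(m)\to0$ such that, for all $(k,\mathcal K)$-networks and all $f$ with values in $[0,1]$,*

$$\overline E[f]\ \le\ \mathbb E\Lambda_m(f)\ \le\ \overline E[f]+e(m).$$

*Moreover $\Pr(|\Lambda_m(f)-\mathbb E\Lambda_m(f)|\ge s)\le2\exp(-2ms^2/2^k)$ for every $s>0$. (Proof in Appendix A.5.)*

The function $f$ may depend on every variable. The first and last inequalities give a conservative confidence bound at any sample size, without knowledge of $e(m)$. The substance of the theorem is that $e(m)$ does not depend on the network.

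For the posterior of an event $H$ given evidence $E$, replace the objective of (3) by the ratio of the objectives for $1_{H\cap E}$ and $1_E$. The result is a linear fractional program.

**Corollary 1** *For all $k,\mathcal K$ and $\alpha,\beta,\delta\in(0,1)$ there is $m$ such that, in every $(k,\mathcal K)$-network with $\underline p(E)\ge\beta$, the sampled linear fractional program is within $\delta$ of $\overline p(H|E)$ with probability at least $1-\alpha$. (Proof in Appendix A.5.)*

### 4.2 APPROXIMATE IRRELEVANCE

A solution of (3) can be averaged into a kernel that is nearly a policy. The main step is to turn this kernel into an exact policy. For a kernel $\rho$, define

$$\bar\rho^S=\mathbb E[\rho_S\mid\omega_S],\qquad \operatorname{viol}(\rho)=\sum_S\mathbb E\|\rho_S-\bar\rho^S\|,$$

where $S$ ranges over down-sets.

**Lemma 3** *For all $k,\mathcal K$ and $\delta>0$ there is $\gamma>0$ such that, in any $(k,\mathcal K)$-network, every kernel with $\operatorname{viol}(\rho)\le\gamma$ has a policy $r$ with $\mathbb E\|r-\rho\|\le\delta$. If the width is at most two, every kernel has a policy $r$ with $\mathbb E\|r-\rho\|\le C\operatorname{viol}(\rho)$. (Proof in Appendix A.4.)*

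The lemma has a consequence that does not mention sampling. Using Kullback–Leibler divergence, define the *defect* of a joint distribution $p$ as

$$\sum_{v\notin I}E_p\Big[\mathrm{KL}\big(p(X_v|X_{\mathrm{nd}(v)})\,\big\|\,q_v(X_v|X_{\mathrm{pa}(v)})\big)\Big].$$

**Theorem 2** *For every $k$ and $\mathcal K$ there is a function $\Delta$, with $\Delta(\gamma)\to0$ as $\gamma\to0$, such that the following holds in all $(k,\mathcal K)$-networks. A distribution that satisfies (1) at the credal nodes and has defect at most $\gamma$ is within $\ell_1$ distance $\Delta(\gamma)$ of the natural extension. (Proof in Appendix A.6.)*

For a Bayesian network the corresponding statement follows from Pinsker's inequality.

Theorem 2 permits slight imprecision at all the remaining nodes. Replace each $q_v(\cdot|x_{\mathrm{pa}(v)})$ by a credal set that contains it and whose members have divergence at most $\gamma_v$ from it. Every member of the new natural extension has defect at most $\sum_v\gamma_v$. Upper expectations of $[0,1]$-valued functions therefore increase by at most $\Delta(\sum_v\gamma_v)$, however many nodes are involved.

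### 4.3 RATES OF CONVERGENCE

Fix a stock and a finite partial order $\pi$. Let $e_\pi$ and $\Delta_\pi$ be the smallest functions for which Theorems 1 and 2 hold on networks with ancestral order $\pi$. For $0<\theta\le1$, let $K_\theta$ be the set of distributions on $\{-1,1\}$ with mean in $[-\theta,\theta]$. A *simulation method* is any procedure, possibly randomized, that sees only the tables $\kappa(\omega^j)$ and the values $f(x(\omega^j,a))$ on a sampled grid.

**Theorem 3** *(a) If $\pi$ has width at most two, then for every stock*

$$e_\pi(m)\le C/\sqrt m,\qquad\Delta_\pi(\gamma)\le C\sqrt\gamma.$$

*(b) If $\pi$ has width at least three and the stock is $\{K_\theta\}$, then for large $m$ and small $\gamma$,*

$$e_\pi(m)\ge\exp\big(-C\sqrt{\log m}\big),\qquad\Delta_\pi(\gamma)\ge\exp\big(-C\sqrt{\log(1/\gamma)}\big).$$

*In case (b), suppose a simulation method estimates $\overline E[f]$ within $\delta$ with probability at least $2/3$, for all such networks and all $[0,1]$-valued $f$. Then, for small $\delta$, it needs at least $\exp(\log^2(1/\delta)/C)$ samples per block. (Proof in Appendix A.7.)*

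Part (b) rests on a converse to the use of Lemma 1. Take a hypergraph with $w$ parts of $N$ vertices each, in which every edge has one vertex in each of $w-1$ parts. A *simplex* consists of one vertex from each part, such that all $w$ subsets of size $w-1$ are edges.

**Theorem 4** *Let $w\ge3$ be odd, let $\pi$ have width at least $w$, and let the stock be $\{K_\theta\}$. If such a hypergraph has $\epsilon N^{w-1}$ edge-disjoint simplices, then for every $m$ its number of simplices is at least*

$$\frac{N^w}{2m^w}\left(\frac{\epsilon\theta^2}{w-1}-2^we_\pi(m)\right).$$

*(Proof in Appendix A.7.)*

Since $e_\pi(m)\to0$, a positive density of edge-disjoint simplices forces a positive density of simplices. This is the simplex removal lemma, which implies Szemerédi's theorem for progressions of length $w$ [11]. No new proof of that theorem is claimed, because Theorem 1 rests on Lemma 1. The point is that any proof of Theorem 1, even for binary credal nodes with the interval $[0.4,0.6]$, also proves Szemerédi's theorem.

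## 5 INDEPENDENCE CONSTRAINTS

Now require each variable to be *independent* of its non-parent nondescendants given its parents. In addition to the irrelevance above, the joint credal set must satisfy

$$K(X_{\mathrm{nd}(v)}\mid x_{\mathrm{pa}(v)},x_v)=K(X_{\mathrm{nd}(v)}\mid x_{\mathrm{pa}(v)}).\tag{4}$$

Let $M^*$ be the largest joint credal set that has the given local sets and these properties.

For a down-set $S$, let $F(S)$ consist of $S$ and the parents of its members. Let $\mathcal C_\emptyset$ be the nonnegative constants. Recursively, let $\mathcal C_S$ be the cone of functions $h$ of $x_{F(S)}$ such that, for every $i\in\max S$:

- (i) $\sum_{x_i}h\in\mathcal C_{S\setminus i}$;
- (ii) with the other variables fixed, $h$ as a function of $x_i$ lies in $\operatorname{cone}K_i(x_{\mathrm{pa}(i)})$;
- (iii) for every value $(u,a_i)$ of $(X_{\mathrm{pa}(i)},X_i)$, some $h'\in\mathcal C_{S\setminus i}$ agrees with $h$ wherever $(x_{\mathrm{pa}(i)},x_i)=(u,a_i)$.

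**Theorem 5** *Suppose a $(k,\mathcal K)$-network has positive lower probabilities in all local models, including the precise ones. Then*

$$M^*=\Big\{Q_Vh:\ h\in\mathcal C_I,\ \textstyle\sum_xQ_Vh=1\Big\}.$$

*If each credal node together with its parents has at most $D$ configurations, every posterior bound is the value of a linear fractional program with at most $(k+1)!\,(D+1)^k$ unknowns. Its coefficients come from the local credal sets and from ordinary Bayesian network inferences. (Proof in Appendix A.8.)*

## 6 EXAMPLE

In the example of [7, Section 6], both credal nodes are roots. Every precise node has the empty type, so a policy is a single distribution on four configurations. The sampled program is then Cozman's reduced program, with its objective estimated by simulation.

A new effect appears with three disjoint arcs $U_i\to Z_i$. Let $U_i$ be uniform on $N$ values, and let $Z_i\in\{-1,1\}$ satisfy $0.4\le p(Z_i=1|u_i)\le0.6$. Under any policy, $\varphi_{ij}=E[Z_iZ_j|u]$ depends only on $(u_i,u_j)$. The constraint on $Z_1$, applied where $Z_2=Z_3$, gives

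$$\varphi_{12}+\varphi_{13}-0.2\,\varphi_{23}\le0.2.$$

Take a tripartite graph on the values of $U_1,U_2,U_3$. Try to set $\varphi_{12}=\varphi_{13}=0.1$ and $\varphi_{23}=-0.1$ on its edges, and zero elsewhere. This is feasible at every triple with at most two edges. At a triangle, the left side is $0.22$.

Ruzsa and Szemerédi [19] constructed fairly dense graphs in which each edge lies in exactly one triangle. For such a graph, every edge takes part in a violated constraint. Yet a sample of moderate size contains many edges and no triangle, so it accepts the assignment.

## 7 CONCLUSION

With a fixed number of credal nodes and a fixed stock, the size of the program needed for additive approximation under irrelevance is independent of the network. The ancestral order of the credal nodes decides whether a power rate of convergence is guaranteed.

The results also bear on Cozman's closing comparison of irrelevance and independence. With few credal nodes, small tables and positive probabilities, the stronger judgement gives the simpler exact program. It prevents credal nodes from reacting to distant precise variables.

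Two limitations remain. The constants depend on the stock and are not optimized. For width three or more the proof gives no explicit bound on $e(m)$, and by Theorem 4 any such bound would also be a bound for the triangle removal lemma.

## A PROOFS

### A.1 LEMMA 1

The result used is [4, Theorem 1.5 and Definition 1.18]. A *colored directed hypergraph of order $\tau$* assigns a color, from a fixed finite palette, to every tuple of at most $\tau$ distinct vertices. Let $\mathcal P$ be a property preserved by isomorphism and by restriction to subsets of vertices. The theorem states that for every $\epsilon'>0$ there are $N_0$ and $\beta'>0$ as follows. Suppose $G$ has at least $N_0$ vertices, and all but a fraction $\beta'$ of its restrictions to $N_0$ vertices have $\mathcal P$. Then some $G'$ with $\mathcal P$ has the same restriction as $G$ to all but a fraction $\epsilon'$ of the sets of $\tau$ vertices.

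Take $T=\{1,\dots,\tau\}$ and $\epsilon<1$, and merge colorings that have the same $T_j$. First suppose that all $\Omega_t$ are uniform, of the same large size $N$. Form $G$ on their disjoint union. The color of a vertex includes a label naming its part. A tuple whose labels list $T_j$ in increasing order carries the color $g_j$, and other tuples carry a default color. Let $\mathcal P$ say that every tuple labelled $1,\dots,\tau$ displays an allowed tuple of colors.

The fraction of $N_0$-sets violating $\mathcal P$ is at most $\beta N_0^\tau$. Take $\epsilon'=\epsilon/\tau^\tau$ and $\beta=\beta'/N_0^\tau$. The resulting $G'$ agrees with $G$ on all but a fraction $\epsilon$ of the points of $\Omega$.

The repair may have changed labels. Fix a point $\omega^*$ on which $G'$ and $G$ agree. Map each vertex of $\Omega_t$ to itself if its label is unchanged, and to $\omega^*_t$ otherwise. Read $g'$ from $G'$ at the image. Then $g'$ is allowed everywhere, has the required dependence on coordinates, and equals $g$ wherever $G'$ and $G$ agree.

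For general measures, choose surjections $\{1,\dots,N\}\to\Omega_t$ whose image measures converge to the given ones. Pull the colorings back, and apply the uniform case with $\epsilon/2$, halving its $\beta$. Restrict the repaired colorings to one uniformly random representative of each fiber. For some choice of representatives, the changed set has image measure at most $\epsilon/2$. For large $N$, its original measure is at most $\epsilon$. ∎

### A.2 LEMMA 2

Let $r$ be a policy. For a node $v$, the set $S=I\cap\mathrm{nd}(v)$ is a down-set, and $x_{\mathrm{nd}(v)}$ is determined by $a_S$ and the seeds of nodes in $\mathrm{nd}(v)$.

If $v$ is precise, its seed is not part of $\omega_S$. It is therefore independent of the pair formed by $a_S$ and all other seeds, which gives (1). If $v$ is credal, it is maximal in the down-set $S\cup v$. Average (2) for this down-set over seeds, and sum over the cases that produce a given $x_{\mathrm{nd}(v)}$. This again gives (1).

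The converse is the case $\gamma=0$ of the next lemma, in which $z^I$ is a policy with marginals $z^S$.

**Lemma 4** *Let $p$ satisfy (1) at the credal nodes and have defect at most $\gamma<\infty$. For each down-set $S$ put*

$$z^S(a_S|\omega)=\frac{p_{\mathrm{an}(S)}(x)}{Q_{\mathrm{an}(S)}(x)},\qquad x=x(\omega,a).$$

*Then $z^\emptyset=1$, and $z^S$ depends only on $a_S$ and $\omega_S$. For $i\in\max S$,*

$$z^S(\cdot\,,b|\omega)\in\operatorname{cone}\kappa_i(\omega)(b),\qquad\mathbb E\Big\|\sum_{a_i}z^S-z^{S\setminus i}\Big\|\le\sqrt{2\gamma}.$$

*The measure on full configurations induced by the seeds and $z^I$ is within $\sqrt{2\gamma}$ of $p$.*

*Proof.* The denominator is positive because every seed has positive probability. The restriction of $x$ to $\mathrm{an}(S)$ is determined by $a_S$ and $\omega_S$.

Let $B'\subseteq B$ be ancestral sets with the same credal nodes. Then

$$\|p_B-p_{B'}Q_{B\setminus B'}\|\le\sqrt{2\gamma}.\tag{5}$$

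To see this, expand the divergence between the two distributions by the chain rule, adding the nodes of $B\setminus B'$ in topological order. Each $v$ is conditioned on a subset of $\mathrm{nd}(v)$ containing its parents. By convexity, its term is at most the corresponding term of the defect. Pinsker's inequality gives (5).

For $i\in\max S$, take $B=\mathrm{an}(S)\setminus i$ and $B'=\mathrm{an}(S\setminus i)$. Since $B\subseteq\mathrm{nd}(i)$, summing (1) gives the cone condition. Also,

$$\sum_{a_i}z^S-z^{S\setminus i}=\frac{p_B-p_{B'}Q_{B\setminus B'}}{Q_B}.$$

For fixed $a$, the precise coordinates of $x_B(\omega,a)$ have distribution $Q_B$. Hence (5) bounds the expected norm.

Finite defect forces $p$ to vanish wherever some $q_v$ vanishes. The measure induced by $z^I$ is therefore $p_{\mathrm{an}(I)}Q_{V\setminus\mathrm{an}(I)}$, and (5) applies once more. ∎

### A.3 AUXILIARY LEMMAS

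Fix a point in the relative interior of each member of $\mathcal K$. Given a table, let $c_i(a_i|b)$ be the point chosen for $\kappa_i(b)$, and put $c_J=\prod_{i\in J}c_i$.

**Lemma 5** *(a) If $G$ is a down-set and $y\in P_G(\kappa)$, then $y\,c_{I\setminus G}\in P(\kappa)$. Its marginal on a down-set $S$ is $y_{S\cap G}\,c_{S\setminus G}$.*

*(b) There is $\sigma\in(0,1]$, depending only on $k$ and $\mathcal K$, such that every point of the affine hull of $P(\kappa)$ within $\sigma$ of $c_I$ belongs to $P(\kappa)$.*

*Proof.* (a) Sum out the nodes outside $S\cup G$ in reverse topological order, and then those in $G\setminus S$. This gives the stated marginal. If $i\in\max S$, then $a_i$ occurs in just one factor: $c_i$ if $i\notin G$, and $y_{S\cap G}$ if $i\in G$. Either way (2) holds.

(b) There are finitely many tables, so it suffices to show that $c_I$ is in the relative interior of $P(\kappa)$. Apart from normalization, this polytope is defined by finitely many inequalities $\ell(y_R(\cdot,b))\ge0$, with $\ell$ linear and nonnegative on $\kappa_i(b)$. If one is tight at $c_I$, then

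$$c_{R\setminus i}(b)\,\ell(c_i(\cdot|b))=0.$$

If the second factor is zero, $\ell$ vanishes on all of $\kappa_i(b)$. If the first is zero, then for some $j\in R\setminus i$ the value $b_j$ has probability zero throughout $\kappa_j(b)$, so $y_R(\cdot,b)=0$ throughout $P(\kappa)$. In both cases the inequality is tight on the whole polytope, as required. ∎

Definition 2 applies to any product space indexed by $T$, and to any map $\omega\mapsto\kappa(\omega)$ for which each $\kappa_S$ depends only on $\omega_S$.

**Lemma 6** *Let $\kappa,\kappa'$ be two such maps on one product space, and let $r'$ be a policy for $\kappa'$. Some policy for $\kappa$ agrees with $r'$ at every $\omega$ where $\kappa(\omega)=\kappa'(\omega)$.*

*Proof.* Let $G(\omega)$ be the down-set of nodes $i$ such that $\kappa_j(\omega)=\kappa'_j(\omega)$ for all $j\preceq i$. Put $r=r'_G\,c_{I\setminus G}$, with $c$ taken from $\kappa(\omega)$. By Lemma 5(a), $r(\cdot|\omega)\in P(\kappa(\omega))$ and $r_S=r'_{S\cap G}\,c_{S\setminus G}$. The set $S\cap G$ and both factors are determined by $\omega_S$. ∎

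### A.4 LEMMA 3

Each $\bar\rho^R$ belongs to $P_R(\kappa(\omega))$, because this polytope is convex and is determined by $\omega_R$.

**Assembling marginals** Let $y=(y^R)$ be any family with $y^R\in P_R(\kappa)$ for each down-set $R$. Its members need not be consistent with one another. In analogy with the Hoeffding decomposition, define

$$\Psi(\kappa,y)=\sum_R\ \sum_{J\subseteq\max R}(-1)^{|J|}\,y^R_{R\setminus J}\;c_{I\setminus(R\setminus J)}.$$

Three properties are needed.

First, the marginal $\Psi_S$ depends only on $\kappa_S$ and on the $y^R$ with $R\subseteq S$. Indeed, if $R\not\subseteq S$, some $i\in\max R$ lies outside $S$. By Lemma 5(a), two terms whose sets $J$ differ only in $i$ have opposite marginals on $S$, and they cancel.

Second, $\Psi$ lies in the affine hull of $P(\kappa)$. It is a signed sum of members of $P(\kappa)$, and the signs add up to one.

Third, for every $\rho\in P(\kappa)$,

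$$\|\Psi(\kappa,y)-\rho\|\le2^k\sum_R\|y^R-\rho_R\|.\tag{6}$$

By linearity, it is enough to check that $\Psi=\rho$ when $y^R=\rho_R$ for all $R$. Collect the terms with $R\setminus J=G$. The possible $J$ are exactly the subsets of the set of minimal elements of $I\setminus G$. Their signs cancel unless $G=I$, and the remaining term is $\rho$.

**Creating slack** Assume $\delta\le1$. Put $\lambda=\delta/6$, $\eta=\lambda\sigma2^{-k}$ and

$$\Phi=(1-\lambda)\Psi+\lambda c_I.$$

Suppose $\sum_R\|y^R-\rho_R\|\le\eta$. By (6), $\Phi$ is within $\lambda\sigma$ of $(1-\lambda)\rho+\lambda c_I$. The second property and Lemma 5(b) then give

$$\Phi(\kappa,y)\in P(\kappa),\qquad\|\Phi(\kappa,y)-\rho\|\le3\lambda.\tag{7}$$

**Applying removal** In each polytope $P_R(\kappa)$ fix a finite subset within $\eta2^{-k-1}$ of every point. Let $y^R(\omega_R)$ be a nearest point of this subset to $\bar\rho^R$. By Markov's inequality, (7) holds outside a set of probability $2\gamma/\eta$.

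For each down-set $R$, color $\omega_R$ by the pair $(\kappa_R,y^R)$. Call a tuple of colors allowed if:

- its tables are the restrictions of one table $\kappa$;
- each $y^R$ lies in $P_R(\kappa)$; and
- $\Phi(\kappa,y)\in P(\kappa)$.

The colors and allowed tuples are determined by $\mathcal K$, $\delta$, the ancestral order and the value sets of the credal nodes. There are finitely many choices for the last two and for $T$. Thus, for $\gamma$ small enough in terms of $k,\mathcal K,\delta$, Lemma 1 gives colors $(\kappa'_R,y'^R)$ that are allowed everywhere and differ from the old ones with probability at most $\lambda$.

By the first property of $\Psi$, the map $\Phi(\kappa',y')$ is a policy for $\kappa'$. Lemma 6 turns it into a policy $r$ for the true tables $\kappa$. Outside a set of probability $\lambda+2\gamma/\eta$, both $r=\Phi(\kappa,y)$ and (7) hold. Hence

$$\mathbb E\|r-\rho\|\le5\lambda+4\gamma/\eta,$$

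which is at most $\delta$ for small $\gamma$.

**Width at most two** Construct mutually consistent $r^S(\cdot|\omega_S)\in P_S(\kappa)$ by induction on $|S|$, starting with $r^\emptyset=1$. Consider

$$Y=\{y\in P_S(\kappa):\ y_{S\setminus i}=r^{S\setminus i}\text{ for all }i\in\max S\}.$$

This set is nonempty. If $\max S=\{i\}$, it contains $r^{S\setminus i}c_i$. If $\max S=\{i,j\}$, it contains

$$r^{S\setminus i}\,r^{S\setminus j}\big/r^{S\setminus\{i,j\}},$$

with $0/0=0$. This function has the required marginals. In the coordinate $a_i$ it is proportional to $r^{S\setminus j}$, and similarly for $a_j$, so (2) holds for $R=S$. Every smaller down-set lies in $S\setminus i$ or $S\setminus j$.

Let $r^S$ be a point of $Y$ nearest to $\bar\rho^S$. The coefficient matrix defining $Y$ depends only on the table, so Hoffman's bound gives

$$\|r^S-\bar\rho^S\|\le C\sum_{i\in\max S}\Big(\|\bar\rho^S_{S\setminus i}-\bar\rho^{S\setminus i}\|+\|\bar\rho^{S\setminus i}-r^{S\setminus i}\|\Big).$$

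The first difference equals $\mathbb E[\rho_{S\setminus i}-\bar\rho^{S\setminus i}\mid\omega_S]$, so its expected norm is at most $\operatorname{viol}(\rho)$. Induction gives $\mathbb E\|r^I-\bar\rho^I\|\le C\operatorname{viol}(\rho)$. Finally, $\mathbb E\|\bar\rho^I-\rho\|\le\operatorname{viol}(\rho)$. ∎

### A.5 THEOREM 1 AND COROLLARY 1

An optimal policy, restricted to the sampled grid, is feasible for (3). Each $\omega^j$ has the distribution of $\omega$, so $\mathbb E\Lambda_m(f)\ge\overline E[f]$.

Replacing one of the $m|T|$ samples changes the tables and the values of $f$ on at most a fraction $1/m$ of the grid. By Lemma 6, $\Lambda_m(f)$ changes by at most $1/m$. The bounded differences inequality [18] gives the tail bound.

For the upper bound, let $r^*$ be the optimal solution of (3) with least Euclidean norm. It is unique, so permuting the samples within a block permutes $r^*$ accordingly. Write $\mathbf 1=(1,\dots,1)$ and define

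$$\rho(a|\omega)=\mathbb E\big[r^*(a|\mathbf 1)\ \big|\ \omega^{\mathbf 1}=\omega\big].$$

This is a kernel, by convexity. By symmetry,

$$\mathbb E\Lambda_m(f)=\mathbb E\sum_a\rho(a|\omega)f(x(\omega,a)).\tag{8}$$

Fix a down-set $S$ and a value $a_S$, and put $Y=r^*_S(a_S|\mathbf 1)$. Then $\rho_S(a_S)=\mathbb E[Y|\omega^{\mathbf 1}]$ and $\bar\rho^S(a_S)=\mathbb E[Y|\omega^{\mathbf 1}_S]$. If $t\cap S=\emptyset$, the marginal $r^*_S$ does not depend on $j_t$. Hence $Y$ is a symmetric function of the $m$ samples of block $t$.

Starting from $\omega_S^{\mathbf 1}$, reveal the first samples of these blocks one at a time. Let $\mathcal G$ be the information available just before block $t$, and put

$$Z_l=\mathbb E[Y|\mathcal G,\omega_t^l]-\mathbb E[Y|\mathcal G],\qquad l=1,\dots,m.$$

These variables are orthogonal, have equal variances, and satisfy $\mathbb E[YZ_l]=\mathbb E[Z_l^2]$. Bessel's inequality gives $\mathbb E[Z_1^2]\le\mathbb E[Y^2]/m$.

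Sum the martingale increments $Z_1$ over the blocks, and then sum over $a_S$, using $\sum_{a_S}Y^2\le1$. The expected squared Euclidean distance between $\rho_S$ and $\bar\rho^S$ is at most $|T|/m$. Therefore

$$\operatorname{viol}(\rho)\le2^k\sqrt{(2d)^k/m}.\tag{9}$$

By Lemma 3, there is a policy $r$ for which $\mathbb E\|r-\rho\|$ tends to zero as $m\to\infty$, uniformly over networks and $f$. By (8) and Lemma 2,

$$\mathbb E\Lambda_m(f)\le\overline E[f]+\mathbb E\|r-\rho\|.$$

This proves Theorem 1.

For the corollary, put $p^*=\overline p(H|E)$ and $f_\pm=1_E\,(1_H-p^*\mp\delta)$. Then $\overline E[f_+]\le-\beta\delta$ and $\overline E[f_-]\ge\beta\delta$. Apply Theorem 1 after rescaling. For suitable $m$, with probability at least $1-\alpha$,

$$\Lambda_m(f_+)<0<\Lambda_m(f_-).$$

The first inequality says that every grid policy has a positive denominator and a ratio below $p^*+\delta$. The second says that some ratio exceeds $p^*-\delta$. ∎

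### A.6 THEOREM 2

Take the functions $z^S$ of Lemma 4. For fixed $\omega$, consider the linear system in unknowns $(y^S)$ given by $y^\emptyset=1$ and, for $i\in\max S$,

$$y^S(\cdot,b)\in\operatorname{cone}\kappa_i(\omega)(b),\qquad\sum_{a_i}y^S=y^{S\setminus i}.$$

Its solutions are the families of marginals of members of $P(\kappa(\omega))$, and only finitely many such systems occur. Hoffman's bound and Lemma 4 give a kernel $\rho$ with

$$\sum_S\mathbb E\|\rho_S-z^S\|\le C\sqrt\gamma.$$

Since $z^S$ depends on the seeds only through $\omega_S$, it follows that $\operatorname{viol}(\rho)\le2C\sqrt\gamma$. Let $r$ be the policy supplied by Lemma 3. Its distribution belongs to $M$, and by Lemma 4 its distance from $p$ is at most

$$\mathbb E\|r-\rho\|+C\sqrt\gamma+\sqrt{2\gamma}.\tag{10}$$

This tends to zero with $\gamma$, uniformly over networks. ∎

### A.7 THEOREMS 3 AND 4

Theorem 3(a) follows from (9), (10) and the last assertion of Lemma 3.

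**The network** Label $w$ incomparable nodes of $\pi$ by $[w]=\{1,\dots,w\}$. Join the credal nodes according to $\pi$, and give each the local set $K_\theta$ for all parent values. Give each $i\in[w]$ an additional root parent $U_i$, uniform on the $i$th part of the hypergraph. These $w$ roots form the blocks. Write $z$ for the credal values, $\chi_J=\prod_{i\in J}z_i$, and $-j=[w]\setminus j$.

Let $\Gamma$ be the family of $\epsilon N^{w-1}$ edge-disjoint simplices, and delete all edges that it does not use. Let $\zeta N^w$ be the number of remaining simplices. For $J\subsetneq[w]$ put

$$\nu_J(u_J)=N^{|J|-w+1}\,\#\{u'\in\Gamma:u'_J=u_J\}.$$

Edge-disjointness gives $0\le\nu_J\le1$. Also $\nu_\emptyset=\epsilon$, and $\nu_{-j}$ is an edge indicator with mean $\epsilon$. Put $b_J=1$ if $1\in J$, and $b_J=-\theta$ otherwise. Define

$$f(u,z)=\sum_{J\subseteq[w],\ |J|\text{ even}}b_J\,\nu_J(u_J)\,\chi_J(z).$$

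All these $J$ are proper subsets because $w$ is odd. The function $\tilde f=\frac12+2^{-w}f$ has values in $[0,1]$.

**The true value** Under any policy, $E[\chi_J|u]$ depends only on $u_J$, because the down-set generated by $J$ contains no other node of $[w]$. Consequently

$$E[f]=N^{1-w}\sum_{u\in\Gamma}E\Big[\sum_{|J|\text{ even}}b_J\chi_J\ \Big|\ u\Big].$$

The sum of all even $\chi_J$ equals $2^{w-1}$ if $z_1=\dots=z_w$, and zero otherwise. Using this identity also with the sign of $z_1$ reversed gives

$$\sum_{|J|\text{ even}}b_J\chi_J=2^{w-2}\,1_{\{z_2=\dots=z_w\}}\,(z_1z_2-\theta).$$

Node 1 is maximal in the down-set generated by $[w]$. By (2), the last expression has nonpositive expectation given $u$. Thus $\overline E[f]\le0$.

**The sampled value** Put $\xi=\theta/(w-1)$. If $u$ is a simplex, let $\rho(\cdot|u)$ be uniform. Otherwise let

$$\rho(z|u)=2^{-|I|}\Big(1-\xi\nu_{-1}\chi_{-1}+\xi\sum_{j=2}^w\nu_{-j}\chi_{-j}\Big).\tag{11}$$

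For $i\in[w]$, the bracket has the form $A+Bz_i$, where $A\ge1-\xi\nu_{-i}>0$. At most $w-1$ of the edge indicators equal one, so

$$|B|\le\xi(w-1-\nu_{-i})=\theta-\xi\nu_{-i}\le\theta A.$$

The other credal variables are independent fair coins. Every credal variable therefore has conditional mean in $[-\theta,\theta]$ given all other variables, and $\rho$ is a kernel.

Marginalizing (11) to a down-set $S$ keeps the term with $\chi_{-j}$ only if $-j\subseteq S$. Hence $\rho$ is a policy on any grid that contains no simplex.

At a point $u$ that is not a simplex, the expectation of $f$ under $\rho$ is

$$W(u)=-\theta\epsilon+\theta\xi\nu_{-1}+\xi\sum_{j=2}^w\nu_{-j}.$$

Its mean over all $u$ is $g=\epsilon\theta^2/(w-1)$. The uniform policy is always feasible and has value $-\theta\epsilon\ge W(u)-2$. The grid contains a simplex with probability at most $m^w\zeta$. It follows that

$$2^we_\pi(m)\ \ge\ \mathbb E\Lambda_m(f)\ \ge\ g-2m^w\zeta.\tag{12}$$

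Rearranging proves Theorem 4.

**The lower bound on $e_\pi$** Take $w=3$ and $N$ large and odd. Behrend [5] gives a set $\mathcal A\subseteq\{1,\dots,\lfloor N/2\rfloor\}$ with no nontrivial three-term progression and with

$$\epsilon=|\mathcal A|/N\ge\exp\big(-C\sqrt{\log N}\big).$$

Following [19], let $\Gamma=\{(x,x+a,x+2a):x\in\mathbb Z_N,\ a\in\mathcal A\}$. Any two coordinates determine the triple, so these triangles are edge-disjoint. A triangle formed from their edges gives $a+a'=2a''$ in $\mathcal A$, and therefore belongs to $\Gamma$. Thus $\zeta=\epsilon/N$.

Let $N$ be the least odd integer above $8m^3/\theta^2$. Then (12) gives $e_\pi(m)\ge\epsilon\theta^2/32$, as required.

**The lower bound on $\Delta_\pi$** Use the same construction, and let $p$ be the distribution induced by $\rho$. It satisfies (1) at the credal nodes. Since $E_p[f]\ge g-2\zeta$ and $|f|\le4$, its distance from $M$ is at least $(g-2\zeta)/4$.

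Let $S$ be the credal nondescendants of $U_i$. The defect at $U_i$ is the conditional mutual information between $U_i$ and $Z_S$ given $U_{-i}$. It is at most $\mathbb E\,\mathrm{KL}(\rho_S\|\rho^\circ)$ for any distribution $\rho^\circ$ that depends only on $u_{-i}$.

Take for $\rho^\circ$ the $S$-marginal of formula (11), evaluated at every $u$. It depends only on $u_{-i}$ and agrees with $\rho_S$ off the simplices. It is everywhere at least half the uniform distribution, since $\xi\le1/2$. The total defect is thus at most $3\zeta\log2\le3/N$.

Let $N$ be the least odd integer above $\max(3/\gamma,8/\theta^2)$. Then $\Delta_\pi(\gamma)\ge\epsilon\theta^2/16$.

**Simulation methods** The comparison used here is familiar from property testing [3]. Keep the same network, with $N$ large, and put $L=\lfloor N^{1/4}\rfloor$. Its upper expectation of $\tilde f$ is at most $1/2$.

Build a second, random network by drawing a list of $L$ values for each $U_i$. The new root is a uniform position in that list, and $\tilde f$ is evaluated at the listed values. The upper expectation in this network is $\Lambda_L(\tilde f)$. Since $L^3/N\to0$ and $L\epsilon^2\to\infty$, Expression (12) and the tail bound show that it exceeds $\frac12+\epsilon\theta^2/64$ with probability $1-o(1)$.

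With $s$ samples per block, the observations in the two experiments have the same distribution unless a position is drawn twice. That has probability at most $3s^2/L$. A method with accuracy $\delta<\epsilon\theta^2/128$ must therefore have $3s^2/L\ge\frac13-o(1)$. The condition on $\delta$ permits $N$ of order $\exp(\log^2(1/\delta)/C)$, which proves the claim. ∎

### A.8 THEOREM 5

Under the positivity assumption, every member of $M$ is strictly positive. Let $M'$ be the set displayed in the theorem.

**Necessity** Let $K$ be any joint credal set with the required properties, so that $K\subseteq M$. For $p\in K$ put $h_S^p=p_{\mathrm{an}(S)}/Q_{\mathrm{an}(S)}$. By (5) with $\gamma=0$, $p_B=Q_Bh^p_{B\cap I}$ for every ancestral set $B$.

Induction on $|S|$ shows that $h_S^p\in\mathcal C_S$ for all $p\in K$. Conditions (i) and (ii) follow by marginalization from this identity and (1). For (iii), Expression (4) gives $p'\in K$ with

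$$p(x_{\mathrm{nd}(i)}|u,a_i)=p'(x_{\mathrm{nd}(i)}|u).$$

Marginalize to $\mathrm{an}(S)\setminus i$ and divide by $Q_{\mathrm{an}(S)}$. Where $(x_{\mathrm{pa}(i)},x_i)=(u,a_i)$, the function $h_S^p$ is then a positive multiple of $h^{p'}_{S\setminus i}$. This proves (iii), and also shows that $h_S^p$ depends only on $x_{F(S)}$. Hence $K\subseteq M'$.

**An extension property** Let $S$ and $S\cup j$ be down-sets with $j\notin S$, and let $s_j(x_j|x_{\mathrm{pa}(j)})$ be any selection from the local sets of $j$. Then $h\in\mathcal C_S$ implies $hs_j\in\mathcal C_{S\cup j}$.

The proof is by induction on $|S|$. At the maximal node $j$ the three conditions are immediate, with $h'=s_j(a_j|u)h$ in (iii). Any other maximal node $i$ is not a parent of $j$, so $s_j$ does not involve $x_i$. Multiply the conditions for $h$ at $i$ by $s_j$, and apply the induction hypothesis to $S\setminus i$.

**Sufficiency** Take $p\in M'$. Summing out childless nodes one at a time, and using (i), shows that $p_B\in Q_B\,\mathcal C_{B\cap I}$ for every ancestral $B$. Apply this to $B=\mathrm{nd}(v)\cup v$.

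For precise $v$, it gives $p(x_v|x_{\mathrm{nd}(v)})=q_v$. Both directions of irrelevance follow.

For credal $v$, condition (ii) gives (1). Put $S=I\cap\mathrm{nd}(v)$. By the extension property, every nonzero $h'\in\mathcal C_S$ and every selection $s_v$ yield a member of $M'$ whose marginal on $B$ is proportional to $Q_Bh's_v$. So the whole local set is attained given any $x_{\mathrm{nd}(v)}$. Moreover, both sides of (4) contain all normalized restrictions of the functions $Q_{\mathrm{nd}(v)}h'$ to the given parent value. By (iii) and (i), respectively, they contain nothing else. Thus $M'$ has the required properties, and $M'=M^*$.

**The program** Expand the recursion, with fresh unknowns for each function required by (i) and (iii). All constraints are linear. The number $n_s$ of unknowns for a down-set of size $s$ satisfies

$$n_0=1,\qquad n_s\le D^s+s(D+1)n_{s-1},$$

so $n_s\le(s+1)!\,(D+1)^s$.

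The probability of an event $E$ is linear in $h$. Its coefficients are the sums of $Q_V1_E$ over the variables outside $F(I)$. Up to a known constant, these are probabilities in the Bayesian network obtained by making all credal nodes uniform. ∎
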